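\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{\bf A short proof of the topological canonical form
for linear systems with observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A theorem of Li and Zhang reduces every real finite-dimensional
system $\dot x=Ax$, $w=Cx$, by an output-preserving homeomorphism, to the sum
of a part with spectrum on the imaginary axis, a completely observable
hyperbolic part, and an unobserved diagonal part with entries $\pm1$. We give
a short, self-contained proof. If the Kalman decomposition of the stable or
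the unstable subsystem is taken orthogonally with respect to a Lyapunov inner
product, then the classical conjugacy through the unit sphere preserves the
output automatically. No separate decoupling argument is needed, and the
transformation is given by one formula.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.}
Primary 93B17; Secondary 93B10, 93B07, 37C15.

\medskip

\noindent{\bf Key Words.} Linear system, topological equivalence, canonical
form, Kalman decomposition, Lyapunov inner product.

\section{Introduction and main results}\label{s1}

We are concerned with the linear time-invariant system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\dot x(t)=Ax(t),\quad & t\ge0,\\[1mm]
w(t)=Cx(t), & t\ge0,
\end{array}\right.
\end{equation}
with state $x(t)\in\R^n$, output $w(t)\in\R^p$, and coefficients
$A\in\R^{n\times n}$, $C\in\R^{p\times n}$. We refer to it as $(A,C)$. The
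question is how far it can be simplified by a homeomorphism of the state
space that leaves the output unchanged.

For linear ordinary differential equations (ODEs) with no output, the
topological classification is due to Kuiper \cite{Kuiper} and Ladis
\cite{Ladis}; see \cite{BW} for a modern account. Systems with control were
classified under feedback by Brunovsk\'y \cite{Brunovsky}, and topologically
by Willems \cite{Willems} and Li \cite{Li}. The canonical form of \eqref{sys}
was found by Li and Zhang \cite{LZ}. Our purpose is to prove their theorem
more simply.

\begin{definition}\label{d1}
Two systems $(A_1,C_1)$ and $(A_2,C_2)$ of the same dimensions are
\emph{topologically equivalent} if some homeomorphism $H$ of $\R^n$ satisfies
\begin{equation}\label{equiv}
H(e^{tA_1}x)=e^{tA_2}H(x),\qquad C_2H(x)=C_1x
\end{equation}
for all $x\in\R^n$ and $t\ge0$. They are \emph{linearly equivalent} if $H$
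can be taken linear, that is, if they differ by a change of basis.
\end{definition}

\begin{remark}\label{r1}
Replacing $x$ by $e^{-tA_1}x$ shows that \eqref{equiv} holds for all
$t\in\R$. Replacing $x$ by $H^{-1}(y)$ gives the corresponding identities for
$H^{-1}$, so Definition \ref{d1} agrees with \cite[Definition 1.1]{LZ}.
\end{remark}

\begin{remark}\label{r2}
For systems with the same output dimension, write
\[
(A_1,C_1)\oplus(A_2,C_2):=
\left(\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\
\begin{bmatrix}C_1&C_2\end{bmatrix}\right).
\]
Permuting summands is a linear equivalence. Equivalences $H_1$, $H_2$ of the
summands give the equivalence $(x_1,x_2)\mapsto(H_1(x_1),H_2(x_2))$ of the
sum. Blocks of size zero are allowed throughout and are simply omitted.
\end{remark}

Group the generalized eigenspaces of $A$ according to whether the eigenvalue
has zero, positive or negative real part. This makes $(A,C)$ linearly
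equivalent to
\begin{equation}\label{split}
(A^0,C^0)\oplus(A^+,C^+)\oplus(A^-,C^-).
\end{equation}
The summands are the restrictions of $(A,C)$ to three subspaces determined by
$A$. They are therefore unique up to a change of basis, and the following
indices depend only on $(A,C)$.

\begin{definition}\label{d2}
1) The sizes of $A^0$, $A^+$, $A^-$ are denoted by $n^0$, $n^+$, $n^-$.

\noindent 2) The \emph{unobservable subspace} and the \emph{Kalman rank} of
$(A,C)$ are
\[
U(A,C):=\bigcap_{j\ge0}\ker CA^j,\qquad k_{obs}(A,C):=n-\dim U(A,C).
\]
The system is \emph{completely observable} if $U(A,C)=\{0\}$. We put
$k^+:=k_{obs}(A^+,C^+)$ and $k^-:=k_{obs}(A^-,C^-)$.
\end{definition}

The subspace $U(A,C)$ is $A$-invariant and lies in $\ker C$. By the
Cayley--Hamilton theorem, $k_{obs}(A,C)$ is the rank of the matrix with block
rows $C,CA,\dots,CA^{n-1}$. We can now state the main theorem of \cite{LZ},
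which is Theorem 1.2 there.

\begin{theorem}[Li and Zhang]\label{main}
Every system \eqref{sys} is topologically equivalent to
\begin{equation}\label{form}
\left(\begin{bmatrix}\widehat N&0&0\\0&\widehat B&0\\0&0&\widehat E\end{bmatrix},\
\begin{bmatrix}\widehat K&\widehat D&0\end{bmatrix}\right),
\qquad
\widehat E=\begin{bmatrix}I_{n^+-k^+}&0\\0&-I_{n^--k^-}\end{bmatrix},
\end{equation}
where
\begin{enumerate}
\item[i)] $(\widehat N,\widehat K)$ has state dimension $n^0$, and all
eigenvalues of $\widehat N$ have zero real part;
\item[ii)] $(\widehat B,\widehat D)$ is completely observable, has state
dimension $k^++k^-$, and all eigenvalues of $\widehat B$ have nonzero real
part;
\item[iii)] both of these pairs are in canonical form for linear equivalence.
\end{enumerate}
\end{theorem}

As in \cite{LZ}, no particular linear canonical form is prescribed in iii).
Any fixed choice of one representative from each linear equivalence class
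will do.

The only earlier proof known to us is that of \cite{LZ}. It obtains a
conjugacy from the classification of linear ODEs. To make this conjugacy
respect the output, it appeals to a decoupling statement for block triangular
ODEs, \cite[Proposition 2.4]{LZ}, whose proof is omitted there. We use
neither result. Instead we choose coordinates for the unstable subsystem in
which its matrix $S$ and the target matrix $T$ both point outward along
\emph{the same} unit sphere. The equivalence is then
\[
e^{tS}u\longmapsto e^{tT}u\qquad(t\in\R,\ |u|=1).
\]
It preserves the output because the two trajectories start at the same point
and their observable coordinates solve the same equation. This one map removes
the coupling and normalizes the unobservable block. The stable subsystem is
handled by reversing time.

The ingredients are classical, and we include their proofs. Conjugating linear
sources through a level set of a Lyapunov function is a textbook construction
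\cite[\S22]{Arnold}, \cite[\S4.2]{HSD}. The observability decomposition is
Kalman's \cite{Kalman}, and Lemma \ref{sum} is an instance of the eigenvector
test of Hautus \cite{Hautus}. The order of the linear reductions, first by
spectrum and then by observability, follows \cite{LZ}. What we add is the
observation that a basis adapted at once to the Lyapunov function and to the
unobservable subspace makes the textbook construction sufficient.

Section \ref{s2} contains the one fact about ODEs that we need, and Section
\ref{s3} the choice of basis. Theorem \ref{main} is proved in Section
\ref{s4}. Section \ref{s5} computes the transformation in two examples.

\section{Topological equivalence for ODEs}\label{s2}

Let $|\cdot|$ be the Euclidean norm. Call $S\in\R^{m\times m}$
\emph{expanding} if $x^\top Sx>0$ for all $x\ne0$.

\begin{lemma}\label{polar}
If $S$ is expanding, then
\[
\Phi_S(0):=0,\qquad \Phi_S(e^tu):=e^{tS}u\quad(t\in\R,\ |u|=1)
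\]
defines a homeomorphism of $\R^m$.
\end{lemma}

\begin{proof}
Let $a:=\min_{|u|=1}u^\top Su>0$. Every nonzero solution of $\dot x=Sx$
satisfies
\[
\frac{d}{dt}\ln|x(t)|=\frac{x(t)^\top Sx(t)}{|x(t)|^2}\ge a
\qquad(t\in\R),
\]
so it meets the unit sphere at exactly one time. Thus each $x\ne0$ equals
$e^{tS}u$ for exactly one pair $(t,u)$ with $|u|=1$, and $\Phi_S$ is
bijective. It is clearly continuous away from $0$. Integrating the inequality
gives, for $|u|=1$,
\[
|e^{tS}u|\le e^{at}\quad(t\le0),\qquad |e^{tS}u|\ge e^{at}\quad(t\ge0).
\]
Hence $\Phi_S$ is continuous at $0$, and also at $\infty$ if we set
$\Phi_S(\infty):=\infty$. A continuous bijection of the compact Hausdorff
space $\R^m\cup\{\infty\}$ onto itself is a homeomorphism.
\end{proof}

\section{Linear equivalence}\label{s3}

For an unstable system, the Kalman decomposition can be taken with an
expanding matrix.

\begin{lemma}\label{kalman}
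Let all eigenvalues of $A\in\R^{m\times m}$ have positive real part, and let
$k=k_{obs}(A,C)$. Then $(A,C)$ is linearly equivalent to a system
\begin{equation}\label{tri}
\left(S,\ \begin{bmatrix}D&0\end{bmatrix}\right),\qquad
S=\begin{bmatrix}B&0\\M&F\end{bmatrix},\qquad B\in\R^{k\times k},
\end{equation}
in which $S$ is expanding and $(B,D)$ is completely observable.
\end{lemma}

\begin{proof}
Since $e^{tA}$ decays exponentially as $t\to-\infty$, the formula
\[
\langle x,y\rangle:=\int_{-\infty}^0(e^{tA}x)^\top e^{tA}y\,dt
\]
defines an inner product, and
$2\langle x,Ax\rangle=\int_{-\infty}^0\frac{d}{dt}|e^{tA}x|^2\,dt=|x|^2$.
Choose a basis that is orthonormal for this inner product and whose last
$m-k$ vectors span $U(A,C)$. By orthonormality, the matrix $S$ of $A$ in this
basis is expanding. The zero blocks in \eqref{tri} appear because $U(A,C)$ is
$A$-invariant and lies in $\ker C$.

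Finally, $[D\ \ 0]\,S^j=[DB^j\ \ 0]$ for all $j\ge0$. So if $\xi\in U(B,D)$,
then $(\xi,0)$ lies in the unobservable subspace $\{0\}\times\R^{m-k}$ of
\eqref{tri}, and $\xi=0$.
\end{proof}

\begin{lemma}\label{sum}
If $(B_1,D_1)$ and $(B_2,D_2)$ are completely observable and $B_1$, $B_2$
have no common complex eigenvalue, then $(B_1,D_1)\oplus(B_2,D_2)$ is
completely observable.
\end{lemma}

\begin{proof}
Otherwise the complexified unobservable subspace of the sum, being nonzero
and invariant, contains an eigenvector $(v_1,v_2)$. Since the spectra are
disjoint, one of $v_1$, $v_2$ is zero. The other is then a nonzero vector in
the complexification of $U(B_1,D_1)$ or of $U(B_2,D_2)$, which is impossible.
\end{proof}

\section{Topological equivalence}\label{s4}

\subsection{Systems with spectrum in an open half-plane}

\begin{proposition}\label{key}
Let $\sigma\in\{1,-1\}$, let the real parts of all eigenvalues of
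$A\in\R^{m\times m}$ have sign $\sigma$, and let $k=k_{obs}(A,C)$. Then
$(A,C)$ is topologically equivalent to
\[
(B,D)\oplus(\sigma I_{m-k},0),
\]
where $(B,D)$ is completely observable and every eigenvalue of $B$ is an
eigenvalue of $A$.
\end{proposition}

\begin{proof}
Let $\sigma=1$. By Lemma \ref{kalman} we may assume that the system is
\eqref{tri}; the eigenvalues of $B$ are among those of $S$. Compare
\[
S=\begin{bmatrix}B&0\\M&F\end{bmatrix}\qquad\text{with}\qquad
T:=\begin{bmatrix}B&0\\0&I_{m-k}\end{bmatrix}.
\]
Taking $x=(\xi,0)$ in $x^\top Sx>0$ shows that $B$ is expanding, and hence so
is $T$. By Lemma \ref{polar}, $H:=\Phi_T\circ\Phi_S^{-1}$ is a homeomorphism
of $\R^m$. It is given by
\begin{equation}\label{H}
H(0)=0,\qquad H(e^{sS}u)=e^{sT}u\quad(s\in\R,\ |u|=1).
\end{equation}
Both identities in \eqref{equiv} are trivial at $x=0$. For $x=e^{sS}u$ we
have
\[
H(e^{tS}x)=e^{(t+s)T}u=e^{tT}H(x).
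\]
Moreover $e^{sS}$ and $e^{sT}$ have the same first block row
$[e^{sB}\ \ 0]$. So $x$ and $H(x)$ have the same first $k$ coordinates, and
$[D\ \ 0]\,H(x)=[D\ \ 0]\,x$. Thus $H$ is a topological equivalence onto
$(T,[D\ \ 0])=(B,D)\oplus(I_{m-k},0)$.

Let $\sigma=-1$. Changing the sign of the state matrix does not change the
unobservable subspace. The first case therefore gives an equivalence from
$(-A,C)$ to some $(B',D)\oplus(I_{m-k},0)$. Since \eqref{equiv} holds for all
real $t$, the same map is an equivalence from $(A,C)$ to
$(-B',D)\oplus(-I_{m-k},0)$. Take $B=-B'$.
\end{proof}

\subsection{General systems}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{key} to the last two summands of \eqref{split}, and
call the resulting observable pairs $(B^+,D^+)$ and $(B^-,D^-)$. By Remark
\ref{r2}, $(A,C)$ is topologically equivalent to
\[
(A^0,C^0)\oplus\big[(B^+,D^+)\oplus(B^-,D^-)\big]\oplus(\widehat E,0).
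\]
The system in brackets has state dimension $k^++k^-$. The eigenvalues of
$B^+$ have positive real part and those of $B^-$ have negative real part, so
it is completely observable by Lemma \ref{sum}. Changes of basis put
$(A^0,C^0)$ and the system in brackets into their linear canonical forms
$(\widehat N,\widehat K)$ and $(\widehat B,\widehat D)$. The result is
\eqref{form}.
\end{proof}

\section{Examples of equivalence transformations}\label{s5}

The first example shows why the choice of basis in Lemma \ref{kalman}
matters.

\begin{example}
Let $S=\begin{bmatrix}1&0\\c&1\end{bmatrix}$, with output matrix $[1\ \ 0]$.
Here $T=I_2$, and $S$ is expanding exactly when $|c|<2$. In that case the
inverse of \eqref{H} is
\[
H^{-1}(y)=(y_1,\ y_2+c\,y_1\ln|y|)\qquad(y\ne0).
\]
For $|c|>2$ the same formula is not injective. Indeed, on the line $y_1=1$
its second component has derivative $1+cy_2/(1+y_2^2)$, which changes sign.
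\end{example}

\begin{example}
The system
\[
\left(\begin{bmatrix}2&0&0&0\\1&2&0&0\\0&1&2&0\\0&0&1&2\end{bmatrix},\
\begin{bmatrix}3&4&0&0\end{bmatrix}\right)
\]
of \cite[Example 4.1]{LZ} already has the form \eqref{tri} with $k=2$. Its
matrix is expanding, since $2|x|^2+x_1x_2+x_2x_3+x_3x_4\ge|x|^2$. Formula
\eqref{H} reads
\[
e^{2s}\begin{bmatrix}u_1\\u_2+su_1\\u_3+su_2+\frac{s^2}{2}u_1\\
u_4+su_3+\frac{s^2}{2}u_2+\frac{s^3}{6}u_1\end{bmatrix}
\longmapsto
\begin{bmatrix}e^{2s}u_1\\e^{2s}(u_2+su_1)\\e^su_3\\e^su_4\end{bmatrix}
\qquad(s\in\R,\ |u|=1).
\]
It is a topological equivalence onto
$\left(\begin{bmatrix}2&0\\1&2\end{bmatrix},\ [3\ \ 4]\right)\oplus(I_2,0)$.
\end{example}

\end{document}
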